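\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mat\allowbreak hbb{R}}
\renewcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}

\title{Clustering with Streaming Data:\\ Tight Tradeoffs between Memory, Passes and Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much memory it takes to cluster a stream of points in $d$ dimensions. The points arrive in arbitrary order and satisfy only a deterministic spectral separation condition of Kumar--Kannan type, with separation parameter $C$. For any fixed number of balanced clusters, a constant $C$ is enough offline. We show that with $p$ passes the memory required is $d^2\exp(-\Theta(pC^2))$, up to the word length and the $O(d)$ words that hold the answer. In particular, the threshold for clustering in one pass with nearly linear memory is $C=\Theta(\sqrt{\log d})$. The upper bound comes from a mistake bound for a blockwise power method. The lower bound is unconditional, and holds even if only $51\%$ of the points have to be labeled correctly.

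The same argument settles the corresponding question for a mixture of two spherical Gaussians at constant separation. With $N$ samples and $p$ passes, the memory required is $d^2\exp(-\Theta(pN/d))$. Thus a one-pass algorithm with $d^{1.99}$ bits needs $\Omega(d\log d)$ samples, although $O(d)$ samples are enough offline.
\end{abstract}

\section{Introduction}
Provable clustering algorithms in high dimension usually have two phases. A spectral step finds rough centers, and Lloyd's heuristic refines them. A round of Lloyd's heuristic stores only the centers, so it suits data that can only be read as a stream. The spectral step is the bottleneck, since a direct implementation stores a $d\times d$ matrix.

Raghunathan, Krishnaswamy and Jain \cite{rkj} removed this bottleneck for independent samples from a well-separated mixture of spherical Gaussians. Their algorithm makes one pass and stores $O(dk\log k)$ numbers, where $k$ is the number of components. They asked what can be done under deterministic assumptions such as those of Kumar and Kannan \cite{kk}. There the data set is fixed, and all we know is that the distances between the centers exceed the noise, measured in spectral norm, by a factor $C$. Offline, $C=O(\sqrt k)$ is enough \cite{as}. In a stream, nothing is then known about the order of the points, and later points cannot serve as fresh samples.

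In this paper we answer this question for every fixed number of balanced clusters, for any number of passes, and for all memory sizes between $d$ and $d^2$.

{\bf Our Results.} Our main result (Theorem~\ref{thm:main}) is that $p$-pass clustering has memory complexity
\[
d^2\exp(-\Theta(pC^2)),
\]
apart from the word length and an additive $O(d)$ words. This has three consequences.
{\bf (a)} One pass and nearly linear memory are enough once $C$ is a large multiple of $\sqrt{\log d}$. If $C$ is a small multiple of $\sqrt{\log d}$, then $d^{1.99}$ bits are needed. So the offline guarantee cannot be matched in one pass with small memory.
{\bf (b)} At the offline separation, nearly linear memory requires $\Theta(\log d)$ passes.
{\bf (c)} In between, the right number of passes is $\Theta(\log d/C^2)$, where the usual analysis of the power method gives $O(\log d/\log C)$.

The algorithm works for every $k$ (Theorem~\ref{thm:upper}). For clusters of comparable size it uses one pass and $O(dk\log k)$ words, as in \cite{rkj}, when $C=\Omega(k\sqrt{\log d})$. This is the center separation of \cite{kk} multiplied by $\sqrt{\log d}$. We do not claim that the dependence on $k$ is optimal.

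We also show that streaming has a price in the Gaussian model itself. For two components at constant separation, the memory complexity with $N$ samples is $d^2\exp(-\Theta(pN/d))$ (Theorem~\ref{thm:gauss}). Hence the extra factor $\log d$ in the sample size of initializations by streaming PCA is necessary for every small-memory algorithm. Finally, finding the top eigenvector of a stream with spectral ratio $R$ requires $d^2\exp(-O(pR))$ bits (Corollary~\ref{cor:pca}).

{\bf Technical Challenges.} In an arbitrary order, a cluster may be absent for long stretches, and the noise may be correlated with the current iterate. A given block of the stream need not have an eigenvalue gap, so the iterate need not improve at each step. We instead bound the number of blocks that the current subspace fails to describe. The potential is a $k$-dimensional determinant, truncated so that distances between centers do not enter the bound.

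For the lower bound, we show that the information an algorithm holds about the separating direction grows by at most a constant factor per block. This takes three ideas. First, we cap the information density, because rare events spoil the required inequality for mutual information. Second, our bound on the growth factor is proportional to the ambient dimension divided by the block size, and a large separation forces this ratio to be large. We therefore hide consecutive blocks in a Markov chain of random subspaces, each only a constant factor larger than a block. Third, later passes carry information backwards along the chain, which we control by a forward and a backward recursion in each pass.

{\bf Related Work.} Offline algorithms for spherical Gaussian mixtures range from the spectral method of \cite{vw} to methods that reach or nearly reach separation $\sqrt{\log k}$ \cite{ll,dk}. The deterministic framework is due to \cite{kk,as}. Streaming $k$-means \cite{braverman} and matrix sketches \cite{fd} work in any order, but their guarantees involve the Frobenius norm of the noise, which can be $\sqrt d$ times its spectral norm. The analyses of streaming PCA in \cite{mcj,hp,jjkns} assume independent samples.

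The closest work is that of Price and Xun \cite{px} on the top eigenvector in arbitrary order. They show that a variant of Oja's algorithm succeeds in one pass with nearly linear memory at spectral ratio $O(\log N\log d)$, and that vanishing error at constant ratio needs quadratic memory. Kacham and Woodruff \cite{kw} obtain ratio $O(\log^2d)$, and show that Oja's algorithm with a fixed step can fail at ratio of order $\log d/\log\log d$. Corollary~\ref{cor:pca} shows that every one-pass algorithm with nearly linear memory needs ratio $\Omega(\log d)$. Our Lemma~\ref{lem:drift} is a block version of an inequality from \cite{px}. We also use the standard range-finder argument \cite{hmt} and Nystr\"om approximation \cite{tyuc}.

Memory--sample lower bounds are known for learning problems such as parity \cite{grt}, for tensor PCA \cite{dh}, and for detecting planted structures and mixtures \cite{ghps,ms}. These concern gaps that are at least polynomial, whereas the gaps here are logarithmic. Our use of high moments to handle all memory states at once is in the spirit of \cite{grt,dh}. Geometric growth of information also underlies the query lower bounds for PCA in \cite{ser}.

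{\bf Paper Outline.} Section~\ref{sec:setup} defines the problem, and Section~\ref{sec:algo} gives the algorithm and the main theorems. Section~\ref{sec:upper} proves the upper bound and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:gauss} treats Gaussian mixtures. Two calculations and the discussion of precision are in the appendices.

\section{Setup and Notation}\label{sec:setup}
The stream consists of the rows $x_1,\dots,x_N\in\R^d$ of a matrix $A$, in the same order in every pass. They are partitioned into $k\ge2$ unknown clusters of sizes $N_i\ge wN$, with centroids $\mu_i^\star$. The matrix $A^\star$ is obtained from $A$ by replacing each point with its centroid. We write $\|\cdot\|$ for the Euclidean and spectral norms, $P_{\mathcal V}$ for the orthogonal projection onto a subspace $\mathcal V$, and $H=A^\top A$.

{\bf Center Separation.} Let $\Sigma>0$ satisfy $\|A-A^\star\|\le\Sigma$. The stream is \emph{$C$-separated} if
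\begin{equation}\label{eq:sep}
\|\mu_i^\star-\mu_j^\star\|\ \ge\ C\,\Sigma\Big(\frac1{\sqrt{N_i}}+\frac1{\sqrt{N_j}}\Big)\qquad\text{for all }i\ne j .
\end{equation}
The center separation in \cite{kk} corresponds to $C=\Theta(k)$, and that in \cite{as} to $C=\Theta(\sqrt k)$. The algorithm knows $N,d,k,w,\Sigma$ and $C$. It \emph{solves the clustering problem} if, on every $C$-separated stream, with probability at least $0.9$ it outputs $\hat\mu_1,\dots,\hat\mu_k$ such that after relabeling
\begin{equation}\label{eq:goal}
\|\hat\mu_i-\mu_i^\star\|\le\frac{C\Sigma}{20\sqrt{N_i}}\qquad\text{for all }i .
\end{equation}

\begin{lemma}\label{lem:labels}
Under \eqref{eq:sep} and \eqref{eq:goal}, assigning each point to the nearest $\hat\mu_j$ mislabels at most $6kN_i/C^2$ points of cluster $i$.
\end{lemma}
\begin{proof}
Let $\delta=\|\mu_i^\star-\mu_j^\star\|$, and let $e$ be the unit vector along $\hat\mu_j-\hat\mu_i$. A point $x$ of cluster $i$ that is assigned to $j$ has $\langle x-\hat\mu_i,e\rangle\ge0.475\delta$, and hence $\langle x-\mu_i^\star,e\rangle\ge0.425\delta$. There are at most $\Sigma^2/(0.425\delta)^2\le6N_i/C^2$ such points.
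\end{proof}

{\bf Memory.} Memory is the state carried from one point to the next, and the output is a function of the final state. Our lower bounds count bits. They allow arbitrary update rules, which may depend on the position in the stream and on free random bits. Our upper bounds count words, each holding a real number. For fixed $k,w$ and polynomially bounded inputs, words of $O(\log^2d)$ bits are enough (Appendix~\ref{app:precision}).

We often use the following fact \cite{ds}. For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of
\begin{equation}\label{eq:ds}
\sigma_{\max}\le\sqrt a+\sqrt b+t,\qquad \sigma_{\min}\ge\sqrt a-\sqrt b-t
\end{equation}
holds with probability at least $1-e^{-t^2/2}$.

\section{Algorithm and Main Result}\label{sec:algo}
Algorithm~\ref{alg:main} cuts the stream into $T$ consecutive blocks $A_1,\dots,A_T$ of equal size, and we put $H_b=A_b^\top A_b$. We may assume that $T$ divides $N$, since replacing each point by $T$ copies and $\Sigma$ by $\sqrt T\Sigma$ leaves the problem unchanged. The algorithm keeps a $d\times r$ matrix $U$ and updates it once per block. It uses $U$ to approximate each $H_b$, and accumulates the approximations in a matrix $J$ of rank at most $k$, which is stored in factored form. Here $[\cdot]_k$ is a best rank-$k$ approximation and $(\cdot)^+$ is the pseudoinverse.

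\begin{algorithm}[ht]
\caption{{\sf StreamCluster}$(C,p)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $T=\lfloor(C/2040)^2\rfloor$, $\eta=1/(150\Sigma^2)$, $\rho=\lceil p/(2k+1)\rceil$, $r=\max\{100k,\lceil200d\,e^{-w\rho T/(200k)}\rceil\}$.
\STATE Let $U=G$, a $d\times r$ standard Gaussian matrix. Draw $j^\ast$ uniformly from $\{1,\dots,\rho\}$.
\STATE During the first pass, store the points at $N_0=\lceil8\ln(100k)/w\rceil$ independent uniform positions.
\FOR{round $j=1$ to $j^\ast$}
\STATE If $j>1$, use $2k$ passes to set $U\leftarrow H^{2k}U$.
\STATE Set $J\leftarrow0$ and start a pass.
\FOR{$b=1$ to $T$}
\STATE Read block $b$ and compute $Y=H_bU$.
\STATE $J\leftarrow[\,J+Y(U^\top Y)^+Y^\top]_k$, and then $U\leftarrow U+\eta Y$.
\ENDFOR
\ENDFOR
\STATE Project the stored points onto the range of $J$. Output a constant-factor approximate $k$-means solution for the projected points \cite{kanungo}.
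\end{algorithmic}
\end{algorithm}

If $r>d$, we instead store $H$ and take $J=[H]_k$. We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $k\ge2$ and $0<w\le1/(2k)$. There are constants $C_0,c,c'>0$, depending only on $k$ and $w$, such that for all $d,p\ge1$ and $C\ge C_0$:
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:main} solves the clustering problem in $p$ passes with $O(d+d^2e^{-cpC^2})$ words.
\item[(b)] Every algorithm that solves it in $p$ passes uses at least $d^2e^{-c'pC^2}$ bits.
\end{enumerate}
\end{theorem}

{\bf Time, space and passes.} The algorithm makes at most $(\rho-1)(2k+1)+1\le p$ passes and stores $O(d(r+N_0))$ words. It spends $O(dr)$ operations per point and $O(dr^2)$ per block. The last step takes polynomial time on $N_0$ points.

{\bf Analysis Overview.} Theorem~\ref{thm:main} follows from the next two theorems, in which all constants are absolute.

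\begin{theorem}[Streaming Update]\label{thm:upper}
There are $C_1,c_1>0$ such that for all $k,w,p$ and $C\ge C_1\sqrt k$, Algorithm~\ref{alg:main} solves the clustering problem using
\[
O\Big(\frac{d\log k}{w}+d^2\exp\Big(-c_1\,\frac wk\Big\lceil\frac p{2k+1}\Big\rceil C^2\Big)\Big)\quad\text{words.}
\]
\end{theorem}

\begin{theorem}[Memory Lower Bound]\label{thm:lower}
There is $c_2>0$ such that the following holds for all $d,p,C\ge1$. Consider a $p$-pass algorithm with $S\ge1$ bits that labels each point, either when reading it or as a function of the point and the final state. Suppose that on every $C$-separated stream with $k=2$ and $w=0.4$, with probability at least $2/3$, it labels $51\%$ of the points correctly up to swapping the two labels. Then $S\ge d^2e^{-c_2pC^2}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is a case of Theorem~\ref{thm:upper}. For (b), take a two-cluster stream as in Theorem~\ref{thm:lower}, and append $k-2$ clusters of $\lceil N/2\rceil$ identical points each. The hard streams of Section~\ref{sec:lower} lie in a ball of radius $2$, so we can place the new clusters at fixed locations far from that ball and from each other. The result is $C$-separated with weights at least $1/(2k)$, and simulating the new points takes no memory. By Lemma~\ref{lem:labels}, for $C\ge5$ the two output centers nearest the origin label $51\%$ of the original points correctly.
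\end{proof}

\section{Streaming Update Analysis}\label{sec:upper}
Assume $r\le d$. Let $\widehat H_b=Y(U^\top Y)^+Y^\top$ be the matrix formed in line 9. It equals $A_b^\top PA_b$, where $P$ projects onto the column space of $A_bU$. In particular $0\preceq\widehat H_b\preceq H_b$.

\begin{definition}
An execution of line 9 is a \emph{mistake} if $\|H_b-\widehat H_b\|>1200\Sigma^2$.
\end{definition}

\begin{theorem}[Mistake Bound]\label{thm:mistakes}
With probability at least $0.99$ over $G$, a run of all $\rho$ rounds makes at most $k\ln(200d/r)$ mistakes.
\end{theorem}

We first split $\R^d$ into directions that may grow and directions that cannot (Section~\ref{sec:split}). We then count mistakes (Section~\ref{sec:count}) and recover the centers (Section~\ref{sec:centers}).

\subsection{Fast and Slow Directions}\label{sec:split}
Since $A^\star$ has rank at most $k$, we have $\lambda_{k+1}(H)\le\Sigma^2$. Hence for one of the $k+1$ values $\lambda=(1+1/k)^i\Sigma^2$, $0\le i\le k$, the matrix $H$ has no eigenvalue in $(\lambda,(1+1/k)\lambda]$. Rescale the data so that $\lambda=1$. Then $1/3\le\Sigma^2\le1$ and $1/150\le\eta\le1/50$. Let $\sS$ be the span of the eigenvectors with eigenvalue above $1$, and let $P_\perp=I-P_\sS$. Thus $\dim\sS\le k$ and $\|AP_\perp\|\le1$. If $\sS=0$ there are no mistakes, so assume $\sS\neq0$.

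The matrix $\widehat H_b$ depends only on the column space of $U$. We may therefore replace $H^{2k}$ by $\Phi=(1+1/k)^{-k}H^{2k}$. This matrix preserves $\sS$ and $\sS^\perp$. It expands the first, and contracts the second, by a factor of at least $2$.

\begin{lemma}\label{lem:drift}
Let $M$ be a product of factors $I+\eta H_b$ with distinct indices $b$, in any order. Then $\|Mx\|\ge\|x\|$ and $\|P_\perp(Mx-x)\|\le\|Mx\|/10$ for every $x$.
\end{lemma}
\begin{proof}
Let $c_b=A_bx'$, where $x'$ is the vector to which factor $b$ is applied, and let $c_b=0$ for unused $b$. Factor $b$ adds $\eta A_b^\top c_b$ to the vector and at least $2\eta\|c_b\|^2$ to its squared norm. Stacking the $c_b$ gives $Mx-x=\eta A^\top c$ and $\|Mx\|^2\ge\|x\|^2+2\eta\|c\|^2$. So $\|P_\perp(Mx-x)\|\le\eta\|c\|\le\sqrt{\eta/2}\,\|Mx\|$.
\end{proof}

Let $\Gamma_1,\dots,\Gamma_n$ be the successive factors applied to $U$ in all $\rho$ rounds. Each is $\Phi$ or some $I+\eta H_b$, so each is symmetric. For $0\le t\le n$ put
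\[
M_t=\Gamma_t\cdots\Gamma_1,\qquad \mathcal Q_t=\operatorname{range}(M_tG),\qquad \sD_t=M_t\sS,\qquad \sF_t=\Gamma_{t+1}\cdots\Gamma_n\sS .
\]

\begin{lemma}\label{lem:split}
(i) For $v\in\sS$, $\|M_tv\|$ is nondecreasing in $t$. (ii) $\|P_{\sD_t}-P_\sS\|\le1/5$ and $\|P_{\sF_t}-P_\sS\|\le1/5$. (iii) For $e\perp\sF_0$, $\|M_te\|\le2\|e\|$ for all $t$.
\end{lemma}
\begin{proof}
Write $\sin(x)=\|P_\perp x\|/\|x\|$. If $\sin(x)\le1/10$ at the start of a sweep through the blocks, then by Lemma~\ref{lem:drift} the sine stays at most $1/5$ during the sweep. If $\sin(x)\le1/5$, then $\|\Phi x\|\ge2\|P_\sS x\|\ge\|x\|$ and $\|P_\perp\Phi x\|\le\|x\|/10$, so $\sin(\Phi x)\le1/10$. Thus a vector that starts in $\sS$ never shrinks and always has sine at most $1/5$. The same holds when the factors are applied in reverse order. This proves (i). It also proves (ii), because $\sD_t$ and $\sF_t$ have the same dimension as $\sS$.

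For (iii), $e_t=M_te$ is orthogonal to $\sF_t$. By (ii), $\|P_\sS e_t\|\le\|e_t\|/5$, so $\|P_\perp e_t\|\ge0.97\|e_t\|$. During a sweep that starts at time $t_0$, Lemma~\ref{lem:drift} gives $0.97\|e_t\|\le\|e_{t_0}\|+0.1\|e_t\|$, so $\|e_t\|\le1.2\|e_{t_0}\|$. If $\Gamma_t=\Phi$, then $0.97\|e_t\|\le\|e_{t-1}\|/2$, which more than cancels this growth.
\end{proof}

\subsection{Counting Mistakes Via a Truncated Determinant}\label{sec:count}
\begin{proof}[Proof of Theorem~\ref{thm:mistakes}]
The space $\sF_0$ does not depend on $G$, and $100k\le r\le d$. By \eqref{eq:ds}, with probability at least $0.99$ we have $\|G\|\le3\sqrt d$ and $\|G^\top f\|\ge\frac12\sqrt r\|f\|$ for all $f\in\sF_0$. Assume this. For $v\in\sS$, choose $h$ with $P_{\sF_0}Gh=P_{\sF_0}v$ and $\|h\|\le2\|v\|/\sqrt r$. Then $Gh-v$ is orthogonal to $\sF_0$ and has norm at most $7\sqrt{d/r}\,\|v\|$. By Lemma~\ref{lem:split}(iii),
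\begin{equation}\label{eq:range}
\dist(M_tv,\mathcal Q_t)\le\tau\|v\|\quad\text{for all $t$ and all $v\in\sS$},\qquad\text{where }\tau=14\sqrt{d/r}.
\end{equation}
Let $\bar M_t$ be the matrix of the restriction of $M_t$ to $\sS$, in an orthonormal basis of $\sS$, and define
\[
\Omega_t=(\bar M_t^\top\bar M_t)^{-1}+\tau^{-2}I .
\]
By Lemma~\ref{lem:split}(i), $(1+\tau^{-2})I=\Omega_0\succeq\Omega_1\succeq\dots\succeq\tau^{-2}I$. So $\det\Omega_t$ decreases by a total factor of at most $(1+\tau^2)^k\le(200d/r)^k$. It is enough to show that each mistake divides it by at least $3$.

Suppose that step $t$, on block $b$, is a mistake. Then there is a unit vector $c\perp A_b\mathcal Q_{t-1}$ such that $z=A_b^\top c$ has $\|z\|\ge20$. We have $z\perp\mathcal Q_{t-1}$ and $\|P_\perp z\|\le1$. Let $x=(I+\eta H_b)^{-1}z$. Then $x\perp\mathcal Q_t$, and
\[
\|x\|^2\le\max_{\sigma\ge0}\frac{\sigma^2}{(1+\eta\sigma^2)^2}=\frac1{4\eta}\le37.5 .
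\]
Consider $\xi=\bar M_t^\top x=\bar M_{t-1}^\top z$. Since $x\perp\mathcal Q_t$, \eqref{eq:range} gives $\|\xi\|\le\tau\|x\|$. Therefore
\[
\xi^\top\Omega_t\,\xi=\|P_{\sD_t}x\|^2+\tau^{-2}\|\xi\|^2\le75 .
\]
On the other hand, by Lemma~\ref{lem:split}(ii),
\[
\xi^\top\Omega_{t-1}\,\xi\ge\|P_{\sD_{t-1}}z\|^2\ge\big(\|z\|-1-\|z\|/5\big)^2\ge225 .
\]
So all eigenvalues of $\Omega_{t-1}^{-1/2}\Omega_t\Omega_{t-1}^{-1/2}$ are at most $1$, and one is at most $1/3$.
\end{proof}

\subsection{Recovering the Centers}\label{sec:centers}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The memory bound follows from the values of $r$ and $N_0$, as $1/w\ge k$. Let $\mathcal V$ be the range of the final $J$. We first show that with probability at least $0.98$,
\begin{equation}\label{eq:subspace}
\dist(\mu_i^\star,\mathcal V)\le51\sqrt T\,\Sigma/\sqrt{N_i}\qquad\text{for all }i .
\end{equation}
By Theorem~\ref{thm:mistakes} and Markov's inequality, with probability at least $0.98$ round $j^\ast$ has at most $100k\ln(200d/r)/\rho\le wT/2$ mistakes. Call its other blocks \emph{good}. They contain at least half of every cluster.

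Throughout the round, $0\preceq J\preceq H_1+\dots+H_b\preceq H$. So each truncation removes a positive semidefinite matrix of norm at most $\lambda_{k+1}(H)\le\Sigma^2$. For a unit vector $x\perp\mathcal V$, this gives
\[
0=x^\top Jx\ \ge\ \sum_bx^\top\widehat H_bx-T\Sigma^2\ \ge\ \sum_{b\text{ good}}\|A_bx\|^2-1201\,T\Sigma^2 .
\]
Replacing $A$ by $A^\star$ on the good blocks yields $\sqrt{N_i/2}\,|\langle\mu_i^\star,x\rangle|\le(\sqrt{1201T}+1)\Sigma$, which implies \eqref{eq:subspace}. When $r>d$, \eqref{eq:subspace} holds because $\|Ax\|\le\Sigma$.

Next, $\mathcal V$ is independent of the sampled positions, and $\|(A-A^\star)P_{\mathcal V}\|_F^2\le k\Sigma^2$. By Markov's inequality, with probability $0.99$ the squared distances from the projected samples to their own projected centroids sum to at most $\Lambda=100k\Sigma^2N_0/N$. By a Chernoff bound, with probability $0.99$ every cluster $i$ has at least $N_0N_i/(2N)$ samples. An $\alpha$-approximate $k$-means solution then has cost at most $\alpha\Lambda$. Let $\delta_i$ be the distance from $P_{\mathcal V}\mu_i^\star$ to the nearest output center. Summing the triangle inequality over the samples of cluster $i$ gives
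\[
\frac{N_0N_i}{2N}\,\delta_i^2\le2(1+\alpha)\Lambda,\qquad\text{so}\qquad\delta_i\le20\sqrt{(1+\alpha)k}\;\Sigma/\sqrt{N_i}.
\]
For large $C_1$, both this bound and \eqref{eq:subspace} are at most $C\Sigma/(40\sqrt{N_i})$. So each $\mu_i^\star$ has an output center within the distance in \eqref{eq:goal}. By \eqref{eq:sep} these $k$ centers are distinct.
\end{proof}

\section{Memory Lower Bound}\label{sec:lower}
We define one family of random inputs that serves both for Theorem~\ref{thm:lower} and for Gaussian mixtures. Let $m\le D\le d$ and $0\le\epsilon\le\frac1{40}\sqrt{m/D}$.

\begin{definition}\label{def:block}
Let $V$ be a $D$-dimensional subspace and $u\in V$. Put $v=u$ if $\epsilon=0$, and $v=\sqrt\epsilon\,u+g$ if $\epsilon>0$. A \emph{block for $u$ in $V$} is the matrix with $m$ rows
\[
W=\frac{yv^\top}{\sqrt m}+\Big(I-\frac{yy^\top}m\Big)G .
\]
Here $y$ is uniform on $\{\pm1\}^m$, the vector $g$ and the rows of $G$ are standard Gaussian in $V$, and all are independent.
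\end{definition}

Note that $v=W^\top y/\sqrt m$. Identify $V$ with $\R^D$, let $\gamma=\sN(0,I_D)$, and let $\phi$ be the density of $\sN(0,(1+\epsilon)I_D)$ with respect to $\gamma$. If $u\sim\gamma$, then $v$ has density $\phi$. In that case, given $y$, the matrix $W$ has density $\phi(W^\top y/\sqrt m)$ with respect to a standard Gaussian matrix. For $\epsilon=0$ it is a standard Gaussian matrix, independent of $y$.

\begin{definition}\label{def:chain}
Assume $\epsilon=0$ or $D=d$. The \emph{chain} of length $B$ is generated as follows. Draw a uniform $D$-dimensional subspace $V_0\subseteq\R^d$ and a standard Gaussian $u\in V_0$. For $b=1,\dots,B$, draw a block $W_b$ for $u$ in $V_{b-1}$, with labels $y_b$. Then draw $V_b$ uniformly among the $D$-dimensional subspaces that contain the rows of $W_b$.
\end{definition}

\begin{lemma}\label{lem:chain}
(i) Given $(u,V_b)$, everything drawn before $V_b$ is independent of everything drawn after it.
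(ii) Let $V$ be either of $V_{b-1},V_b$, and let $V'$ be the other. Given $V$, the vector $u$ is standard Gaussian in $V$ and $W_b$ is a block for $u$ in $V$. Moreover $V'$ is independent of $u$ given $(W_b,V)$.
(iii) If $\epsilon=0$, then $y_b$ is independent of $(W_b,V_{b-1},V_b)$.
\end{lemma}
\begin{proof}
Part (i) holds by construction. If $D=d$, every $V_b$ is $\R^d$ and (ii) is immediate. Let $\epsilon=0$, and assume inductively that $(V_{b-1},u)$ has the law of $(V_0,u)$. Then $y_b$ is independent of $(V_{b-1},W_b)$, which gives (iii). The law of $(V_{b-1},W_b)$ is orthogonally invariant. So given $W_b$, the space $V_{b-1}$ is uniform among the subspaces containing its rows. Thus $V_{b-1}$ and $V_b$ are independent and identically distributed given $(W_b,y_b)$. Since $u=W_b^\top y_b/\sqrt m$, this proves (ii) and the inductive step.
\end{proof}

We measure information with the function $\psi(L)=\min\{m,\ln(1+L)\}$. For a finitely valued random variable $\Pi$ and side information $R$, define
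\[
\Psi(\Pi\mid R)=\E\,\psi\Big(\frac{\Pr(\Pi\mid u,R)}{\Pr(\Pi\mid R)}\Big),
\]
where $\Pr(\Pi\mid\cdot)$ is the conditional probability of the realized value. We write $\Psi(\Pi)$ when there is no $R$. The function $\psi$ is increasing and concave, and
\begin{equation}\label{eq:psi}
\psi(LL')\le\psi(L)+\psi(L'),\qquad \E\,\psi(L)\le\ln(1+\E L).
\end{equation}

\subsection{Information Growth in a Single Block}
The first lemma says that averaging a test function over all labelings of a Gaussian matrix very rarely gives a large value. It is proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:moment}
Let $K=104D/m$, and let $F:\R^D\to[1,e^m]$ satisfy $\E_\gamma[\phi F]\le2$. For an $m\times D$ matrix $W$, put $Z(W)=\E_y\,(\phi F^{1/K})(W^\top y/\sqrt m)$, with $y$ uniform on $\{\pm1\}^m$. Let $\sE$ be the event $\|W\|^2\le D+10\sqrt{mD}$. If $W$ is standard Gaussian, then $\E[Z(W)^\ell\,1_\sE]\le e^{\ell^2}$ for every integer $\ell\ge1$.
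\end{lemma}

The next lemma is the main step. A short message cannot say much about $u$, unless it also says much to someone who already knows the block.

\begin{lemma}\label{lem:up}
Let $u\sim\gamma$, let $W$ be a block for $u$ in $\R^D$, and let $R$ be independent of $u$ given $W$. Let $\Pi$ be any random variable with at most $e^s$ values, where $s\ge1$. Then
\[
\Psi(\Pi)\le K\big(\Psi(\Pi\mid W,R)+6\sqrt s\big).
\]
\end{lemma}
\begin{proof}
For each value $\pi$, let $f_\pi(u)=\psi(\Pr(\pi\mid u)/\Pr(\pi))$. Then $0\le f_\pi\le m$ and $\E_\gamma e^{f_\pi}\le2$. Put
\[
\zeta_\pi(W)=\E[e^{f_\pi(u)/K}\mid W],\qquad L=\frac{\Pr(\Pi\mid u,W,R)}{\Pr(\Pi\mid W,R)},\qquad L'=\frac{e^{f_\Pi(u)/K}}{\zeta_\Pi(W)\,L}.
\]
By the assumption on $R$, we have $\E L'\le\E\sum_\pi\Pr(\pi\mid W,R)\,e^{f_\pi(u)/K}/\zeta_\pi(W)=1$. Also $f_\Pi(u)/K\le\psi(e^{f_\Pi(u)/K})=\psi(\zeta_\Pi LL')$. So \eqref{eq:psi} gives
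\begin{equation}\label{eq:dv}
\Psi(\Pi)/K\le\E\,\psi(\zeta_\Pi)+\Psi(\Pi\mid W,R)+\ln2 .
\end{equation}
It remains to bound $\E\,\psi(\zeta_\Pi)$. The function $F_\pi(v)=\E[e^{f_\pi(u)}\mid v]$ satisfies the hypotheses of Lemma~\ref{lem:moment}. Let $Z_\pi$ be the corresponding average. The matrix $W$ has density $q(W)=\E_y\,\phi(W^\top y/\sqrt m)$ with respect to the standard Gaussian law, whose expectation we denote by $\E_0$. The law of $u$ given $(W,y)$ depends only on $v$. Hence Bayes' rule and Jensen's inequality give $\zeta_\pi\le Z_\pi/q$. With $\ell=\lceil\sqrt s\rceil$,
\[
\E[\zeta_\Pi1_\sE]\le\E_0\big[\max_\pi Z_\pi1_\sE\big]\le\Big(\sum_\pi\E_0[Z_\pi^\ell1_\sE]\Big)^{1/\ell}\le e^{s/\ell+\ell}\le e^{2\sqrt s+1}.
\]
Given $y$, the matrix $W$ is a standard Gaussian matrix multiplied on the left by a matrix of norm $\sqrt{1+\epsilon}$. Since $(1+\epsilon)(\sqrt D+2\sqrt m)^2\le D+10\sqrt{mD}$, \eqref{eq:ds} shows that $\sE$ fails with probability at most $e^{-m/2}$. Therefore
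\[
\E\,\psi(\zeta_\Pi)\le\ln(1+e^{2\sqrt s+1})+me^{-m/2}\le2\sqrt s+3 .
\]
Substituting into \eqref{eq:dv} completes the proof.
\end{proof}

\subsection{Information Growth over Many Passes}
Consider a deterministic $p$-pass algorithm with $S$ bits, run on a stream whose $b$-th segment is a function of $W_b$. Call its state at the end of a segment a \emph{message} of that block. Each message is a function of its block and the earlier messages. The \emph{transcript} consists of all $pB$ messages, and it has at most $e^s$ values for $s=pBS$. For a prefix $\Pi$ of the transcript, put
\[
R_b=(W_b,V_{b-1},V_b),\qquad h_b(\Pi)=\Psi(\Pi\mid R_b)+8\sqrt s .
\]
By Lemma~\ref{lem:chain}(ii), we can apply Lemma~\ref{lem:up} conditionally on $V_{b-1}$ or on $V_b$. This gives
\begin{equation}\label{eq:up}
\Psi(\Pi\mid V)+2\le K\,h_b(\Pi)\qquad\text{for }V\in\{V_{b-1},V_b\}.
\end{equation}

\begin{lemma}\label{lem:neighbor}
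Let $\Pi=(\Pi_0,\Pi_1)$ be a prefix of the transcript. If $\Pi_1$ is a message of block $b$, then $h_b(\Pi)=h_b(\Pi_0)$. If $\Pi_1$ consists of messages of blocks before $b$, then $h_b(\Pi)\le h_b(\Pi_0)+Kh_{b-1}(\Pi)$. If it consists of messages of blocks after $b$, then $h_b(\Pi)\le h_b(\Pi_0)+Kh_{b+1}(\Pi)$.
\end{lemma}
\begin{proof}
In the first case $\Pi_1$ is a function of $(\Pi_0,R_b)$, so the likelihood ratio does not change.

In the second case, let $V=V_{b-1}$. The event that $\Pi_0$ takes a given value is an intersection of events that each involve a single block. Conditioning on it therefore preserves the independence in Lemma~\ref{lem:chain}(i). Given $\Pi_0$, the messages $\Pi_1$ depend only on $W_1,\dots,W_{b-1}$. It follows that $\Pr(\Pi_1\mid\Pi_0,u,R_b)=\Pr(\Pi_1\mid\Pi_0,u,V)$, and so
\[
\frac{\Pr(\Pi\mid u,R_b)}{\Pr(\Pi\mid R_b)}
=\frac{\Pr(\Pi_0\mid u,R_b)}{\Pr(\Pi_0\mid R_b)}\cdot\frac{\Pr(\Pi\mid u,V)}{\Pr(\Pi\mid V)}\cdot\frac{\Pr(\Pi_0\mid V)}{\Pr(\Pi_0\mid u,V)}\cdot\frac{\Pr(\Pi_1\mid\Pi_0,V)}{\Pr(\Pi_1\mid\Pi_0,R_b)} .
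\]
Each of the last two factors has expectation at most $1$. By \eqref{eq:psi}, $h_b(\Pi)\le h_b(\Pi_0)+\Psi(\Pi\mid V)+2$. Now apply \eqref{eq:up} for block $b-1$. The third case is the same, with $V=V_b$ and block $b+1$.
\end{proof}

\begin{theorem}\label{thm:info}
The full transcript $\Pi$ satisfies $h_b(\Pi)\le9\sqrt{pBS}\;K^{2pB}$ for every $b$.
\end{theorem}
\begin{proof}
For the empty prefix, $h_b\le9\sqrt s$. Suppose that every $h_b$ is at most $h$ at the start of a pass. Let $\alpha_b$ be the value of $h_b$ just after block $b$ in this pass, and let $\beta_b$ be its value at the end of the pass. Lemma~\ref{lem:neighbor} gives
\[
\alpha_1\le h,\quad\alpha_b\le h+K\alpha_{b-1},\qquad\qquad\beta_B=\alpha_B,\quad\beta_b\le\alpha_b+K\beta_{b+1}.
\]
Hence $\alpha_b\le K^Bh$ and $\beta_b\le K^{2B}h$ for all $b$.
\end{proof}

We use this bound through the following observation. Let $0<\delta\le1$, and let $\mathcal A$ be an event determined by $(u,R,\Pi)$. Suppose that $\mathcal A$ has probability at most $e^{-2\delta m}$ when $\Pi$ is redrawn from its law given $R$, independently of $u$. Then the part of $\mathcal A$ on which the likelihood ratio is at most $e^{\delta m}$ has true probability at most $e^{-\delta m}$. Therefore
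\begin{equation}\label{eq:fano}
\Psi(\Pi\mid R)\ge\delta m\,\big(\Pr(\mathcal A)-e^{-\delta m}\big).
\end{equation}

\subsection{The Hard Stream}
Take the chain with $\epsilon=0$, $B=\lceil200C^2\rceil$, $m=\lfloor d/(5184B^2)\rfloor$ and $D=144m$. Then $K$ is an absolute constant and $d\ge36B^2D$. The stream $A$ has $N=Bm$ points. Its $b$-th segment consists of the rows of
\[
X_b=\sqrt D\,(W_bW_b^\top)^{-1}W_b ,
\]
with cluster labels $y_b$. Put $\bar u=u/\|u\|$ and $\beta=\sqrt{D/m}/\|u\|$. Since $u=W_b^\top y_b/\sqrt m$, we have $X_b\bar u=\beta y_b$. So the signal along $\bar u$ adds up over the blocks. The next lemma, proved in Appendix~\ref{app:lower}, shows that the noise does not.

\begin{lemma}\label{lem:hard}
If $m/B$ exceeds an absolute constant, then with probability at least $0.99$ the following hold: both clusters have at least $0.4N$ points, $\|X_b\|\le3/2$ for all $b$, $\beta\ge2/(3\sqrt m)$, and $\|A(I-\bar u\bar u^\top)\|\le3$. In that case the stream is $C$-separated with $\Sigma=4$. It remains so if its entries are rounded to multiples of $d^{-2}$.
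\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
There is nothing to prove unless $d^2>e^{c_2C^2}$. So for large $c_2$ we may assume that $m/B$ exceeds any given constant. By Lemma~\ref{lem:hard}, we can fix the random bits of the algorithm so that it succeeds on the hard stream with probability at least $1/2$. Its labels $\hat y_b\in\{\pm1\}^m$ for block $b$ are a function of $(\Pi,W_b)$.

On success, $\sum_b|\langle\hat y_b,y_b\rangle|\ge0.02Bm$. Then at least $1\%$ of the blocks have $|\langle\hat y_b,y_b\rangle|\ge0.01m$. So for some fixed $b$, this event has probability at least $0.005$. The labels $y_b$ are determined by $(u,W_b)$, and they are uniform given $R_b$ by Lemma~\ref{lem:chain}(iii). If $\Pi$ is redrawn given $R_b$, Hoeffding's inequality bounds the probability of the event by $2e^{-m/20000}$. By \eqref{eq:fano}, $\Psi(\Pi\mid R_b)=\Omega(m)$. Theorem~\ref{thm:info} now gives
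\[
S\ge\Omega\Big(\frac{m^2}{pB\,K^{4pB}}\Big)\ge d^2e^{-O(pC^2)}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:pca}
Let $R\ge2$. Suppose that on every stream with $\lambda_1(H)\ge R\lambda_2(H)>0$, a $p$-pass algorithm outputs with probability $2/3$ a unit vector $\hat v$ with $\langle\hat v,v_1\rangle^2\ge0.01$, where $v_1$ is the top eigenvector of $H$. Then it uses at least $d^2e^{-O(pR)}$ bits.
\end{corollary}
\begin{proof}
Use the hard stream with $B$ a large constant multiple of $R$. By Lemma~\ref{lem:hard}, $\lambda_1\ge N\beta^2\ge4B/9$ and $\lambda_2\le9$. The component of $v_1$ orthogonal to $\bar u$ has norm at most $3/\sqrt{\lambda_1}$, so $|\langle\hat v,\bar u\rangle|\ge0.05$. Up to a global swap, the sign of $\langle x,\hat v\rangle$ then mislabels at most $9/(0.05\beta)^2\le8100m\le0.49N$ points. The preceding proof applies.
\end{proof}

\section{Mixtures of Two Gaussians}\label{sec:gauss}
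Now let the stream consist of $N$ independent samples from $\frac12\sN(\mu,I)+\frac12\sN(-\mu,I)$, where $\Delta\le\|\mu\|\le2\Delta$. Every pass reads the same samples. The task is to output, with probability at least $0.9$ for every such $\mu$, a unit vector $\hat v$ with $\langle\hat v,\mu\rangle^2\ge\|\mu\|^2/2$. For constant $\Delta$, the top eigenvector of $H$ does this with $N=O(d)$.

\begin{theorem}\label{thm:gauss}
Fix $\Delta>0$. There are $a,c,c'>0$ such that for all large $d$, all $N\ge ad$ and all $p$, the task can be solved in $p$ passes with $O(d+d^2e^{-cpN/d})$ words, and it requires at least $d^2e^{-c'pN/d}$ bits.
\end{theorem}
\begin{proof}
All constants may depend on $\Delta$.

\emph{Lower bound.} Take the chain with
\[
D=d,\qquad m=\lfloor d\min\{1,(80\Delta^2)^{-2}\}\rfloor,\qquad\epsilon=2\Delta^2m/d,\qquad B=\lceil N/m\rceil .
\]
Then $\epsilon\le\frac1{40}\sqrt{m/d}$, $K=O(1)$ and $B=O(N/d)$. Given $u$, the rows of the blocks are independent samples from the mixture with $\mu=\sqrt{2\Delta^2/d}\;u$. Also $\Delta\le\|\mu\|\le2\Delta$ with probability $1-o(1)$. After we fix the random bits, the event $\langle\hat v,u\rangle^2\ge\|u\|^2/2$ therefore has probability at least $1/2$. For an independent transcript it has probability at most $2e^{-d/4}$, by the standard bound on spherical caps. So \eqref{eq:fano} gives $\Psi(\Pi)=\Omega(m)$. On the other hand, \eqref{eq:up} and Theorem~\ref{thm:info} give $\Psi(\Pi)\le9\sqrt{pBS}\,K^{2pB+1}$. The bound follows.

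\emph{Upper bound.} We run the block power method of \cite{mcj,hp} with $r$ columns. Let $\bar\mu=\mu/\|\mu\|$ and $\lambda=1+\|\mu\|^2$, and let $\delta\le\Delta^2/42$ be a small constant. Cut the stream into blocks of $\lfloor ad/2\rfloor$ points. We use only $O(\log d)$ of them. For large $a$, with probability $1-o(1)$ the empirical second moment matrix of each is within $\delta$ of $I+\mu\mu^\top$ in norm \cite[Section 4.7]{vershynin}.

Let $M$ be the product of the first $t$ of these matrices that we meet in the $p$ passes. Each factor preserves the cone of vectors whose angle with $\bar\mu$ has tangent at most $1/20$. In that cone it multiplies the component along $\bar\mu$ by at least $\lambda-2\delta$. So $\sigma_1(M)\ge\|M\bar\mu\|\ge(\lambda-2\delta)^t$. Also $\sigma_1(M)\sigma_2(M)\le((\lambda+\delta)(1+\delta))^t$. For small $\delta$, these give $\sigma_2(M)\le e^{-\kappa t}\|M\bar\mu\|$ with a constant $\kappa>0$.

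We compute $MG$ for a $d\times r$ Gaussian matrix $G$, with $100\le r\le d$. As in \eqref{eq:range}, with the top right singular vector of $M$ in place of $\sF_0$, with probability $0.99$ the vector $M\bar\mu$ is within $7\sqrt{d/r}\,\sigma_2(M)$ of the range of $MG$. Take $r=\min\{d,\,100+\lceil140^2de^{-2\kappa t}\rceil\}$. Then this range contains a unit vector $x$ with $\langle x,\bar\mu\rangle^2\ge0.98$. We use one more block, and output the unit vector in the range that maximizes its empirical second moment. This vector has $\langle\hat v,\mu\rangle^2\ge0.98\|\mu\|^2-2\delta\ge\|\mu\|^2/2$. We can take $t=\Omega(pN/d)$, or stop at $t=O(\log d)$ once $r=O(1)$. The memory is $O(dr)$ words.
\end{proof}

\section{Conclusions}
For a fixed number of balanced, spectrally separated clusters, the memory needed in a stream is governed by the product $pC^2$. For two Gaussians at constant separation it is governed by $pN/d$. In both cases the memory falls exponentially from $d^2$, and it becomes nearly linear when this quantity reaches order $\log d$. Our upper bound loses polynomial factors in $k$ and $1/w$ in the exponent, and we have not determined the right dependence on them. It would also be interesting to find the tradeoff for a deterministic data set presented in random order.

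\appendix
\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}
\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Expand $Z^\ell$ as an expectation over independent label vectors $y^1,\dots,y^\ell$, and put $v^i=W^\top y^i/\sqrt m$. Let $P_i$ project onto the span of $y^1,\dots,y^{i-1}$, and put
\[
\theta_i=\|P_iy^i\|^2/m,\qquad a_i=W^\top P_iy^i/\sqrt m .
\]
Fix the label vectors. Then $a_i$ is a function of $v^1,\dots,v^{i-1}$, and given these vectors, $v^i\sim\sN(a_i,(1-\theta_i)I)$. On $\sE$ we have $\|a_i\|^2\le\theta_i(D+10\sqrt{mD})$ for every $i$. We claim that whenever $0\le\theta\le1$ and $\|a\|^2\le\theta(D+10\sqrt{mD})$,
\begin{equation}\label{eq:step}
\E_{v\sim\sN(a,(1-\theta)I)}\big[\phi(v)F(v)^{1/K}\big]\le2e^{m\theta/4}.
\end{equation}

To prove this, use $\phi(v)=(1+\epsilon)^{-D/2}\exp\big(\frac{\epsilon\|v\|^2}{2(1+\epsilon)}\big)$ and $\ln(1+x)\ge x/(1+x)$. A Gaussian integral gives
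\[
\E\,\phi(v)=(1+\epsilon\theta)^{-D/2}\exp\Big(\frac{\epsilon\|a\|^2}{2(1+\epsilon\theta)}\Big)\le\exp\Big(\frac{\epsilon(\|a\|^2-D\theta)}{2(1+\epsilon\theta)}\Big)\le e^{5\epsilon\theta\sqrt{mD}}\le e^{m\theta/8}.
\]
Let $\nu$ be the law of $v$ reweighted by $\phi$ and normalized. Since $13D/K=m/8$, it is enough to show that $\E_\nu F^{1/K}\le(2e^{13D\theta})^{1/K}$. For $\theta>1/2$ this follows from $F\le e^m$. Let $\theta\le1/2$. Under $\nu$, the vector $v/\sqrt{1+\epsilon}$ has law $\nu'=\sN(a',(1-\theta')I)$, where
\[
\theta'=\frac{(1+\epsilon)\theta}{1+\epsilon\theta}\le1.025\,\theta,\qquad\|a'\|^2=\frac{(1+\epsilon)\|a\|^2}{(1+\epsilon\theta)^2}\le12D\theta .
\]
A second Gaussian integral gives
\[
\E_\gamma\Big(\frac{d\nu'}{d\gamma}\Big)^2=(1-\theta'^2)^{-D/2}\exp\Big(\frac{\|a'\|^2}{1+\theta'}\Big)\le e^{13D\theta}.
\]
Also $\E_{x\sim\gamma}F(\sqrt{1+\epsilon}\,x)=\E_\gamma[\phi F]\le2$. By Cauchy--Schwarz, $\E_\nu F^{1/2}\le(2e^{13D\theta})^{1/2}$. Jensen's inequality now gives \eqref{eq:step}.

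Bound $1_\sE$ by the product of the indicators of the conditions on $a_1,\dots,a_\ell$. Then apply \eqref{eq:step} for $i=\ell,\dots,1$ in turn. This yields
\[
\E[Z^\ell1_\sE]\le2^\ell\,\E\prod_{i=1}^\ell\exp\big(\|P_iy^i\|^2/4\big).
\]
For a fixed projection $P$ and a standard Gaussian vector $g$,
\[
\E_y\,e^{\|Py\|^2/4}=\E_g\E_y\,e^{\langle Pg,y\rangle/\sqrt2}\le\E_g\,e^{\|Pg\|^2/4}=2^{\operatorname{rank}(P)/2}.
\]
Applying this for $i=\ell,\dots,1$ gives $\E[Z^\ell1_\sE]\le2^{\ell+\ell^2/4}\le e^{\ell^2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
We use one fact about random projections. Let $P$ project onto a uniform $q$-dimensional subspace of an $n$-dimensional space, where $n\ge16q$. Let $\Lambda$ be a fixed map into that space, of rank at most $q$. Then
\begin{equation}\label{eq:proj}
\|P\Lambda\|\le6\sqrt{q/n}\,\|\Lambda\|\qquad\text{with probability at least }1-2e^{-q/2}.
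\end{equation}
Indeed, by symmetry we may let $P$ keep the first $q$ coordinates, and let the range of $\Lambda$ lie in the span of an $n\times q$ Gaussian matrix. By \eqref{eq:ds}, the first $q$ rows of that matrix have norm at most $3\sqrt q$, and its least singular value is at least $\sqrt n/2$.

Let $\mathcal U_b$ be the row space of $W_b$, which contains $u$, and let $P_b$ project onto $\mathcal U_b\cap u^\perp$. Given everything drawn earlier, the chain takes the following two steps.
\begin{itemize}
\item $V_b$ is the sum of $\mathcal U_b$ and a uniform $(D-m)$-dimensional subspace of $\mathcal U_b^\perp$.
\item $\mathcal U_{b+1}\cap u^\perp$ is a uniform $(m-1)$-dimensional subspace of $V_b\cap u^\perp$.
\end{itemize}
Fix $a\le b<B$. Applying \eqref{eq:proj} to these two steps gives
\[
\|P_{V_b}P_a\|\le\|P_bP_a\|+6\sqrt{D/d}\le\|P_bP_a\|+1/B,\qquad\|P_{b+1}P_a\|\le\tfrac12\|P_{V_b}P_a\| .
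\]
All these inequalities hold together with probability $1-O(B^2e^{-m/2})$. By induction, $\|P_aP_b\|\le2^{-|a-b|}+1/B$. The norm of $\sum_bP_b$ equals that of the block matrix $(P_aP_b)_{a,b}$, so
\[
\Big\|\sum_bP_b\Big\|\le\max_a\sum_b\|P_aP_b\|\le4 .
\]
By \eqref{eq:ds}, with probability $1-O(Be^{-m/2})$ we have $\|u\|\le\frac32\sqrt D$ and $\|X_b\|=\sqrt D/\sigma_m(W_b)\le3/2$ for all $b$. The first inequality gives the bound on $\beta$. The matrix $E=A(I-\bar u\bar u^\top)$ has blocks $X_bP_b$, so $E^\top E\preceq\frac94\sum_bP_b$ and $\|E\|\le3$. The cluster sizes follow from Hoeffding's inequality.

The matrix $A-A^\star$ is obtained by projecting the columns of $A$ orthogonally to the two cluster indicators. This projection annihilates $A-E$, so $\|A-A^\star\|\le3$. The centroids are at distance at least $2\beta\ge4/(3\sqrt m)$. With $\Sigma=4$, the right side of \eqref{eq:sep} is at most $8C/\sqrt{0.4Bm}\le0.9/\sqrt m$. Rounding moves each point by at most $d^{-3/2}$, and it moves $A$ by at most $1/d$ in norm. Both changes are within the slack.
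\end{proof}

\section{Finite Precision}\label{app:precision}
Fix $k$ and $w$. Suppose that $N\le\poly(d)$, and that $\Sigma$ and the entries of $A$ are integers of size $\poly(d)$. After scaling, this includes the rounded hard streams. By decreasing $C$ and $p$, we may assume $\rho T=O(\log d)$, since at that point $r=O(k)$. Decreasing $C$ only strengthens \eqref{eq:goal}.

Round $G$ to multiples of $d^{-2}$. This changes the singular values used in Section~\ref{sec:count} by at most $1/d$. The matrices $U$ and $Y$ are then products of $O(\log d)$ matrices, each with $O(\log d)$-bit numerators and a common $O(\log d)$-bit denominator. So they can be stored exactly with $O(\log^2d)$ bits per entry. After each truncation, replace $J$ by a positive semidefinite matrix of rank at most $k$ that is within $\Sigma^2/T$ of it in norm and has a factor with $O(\log d)$-bit entries. These errors add up to at most $\Sigma^2$ in a round and never affect $U$. They therefore change only the constants in Section~\ref{sec:centers}.

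The algorithm of Theorem~\ref{thm:gauss} is handled in the same way. Rounding its samples to multiples of $d^{-2}$ changes each second moment matrix by $o(1)$ in norm, and only $O(\log d)$ of these matrices are multiplied.

\end{document}
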